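\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf w}
\newcommand{\W}{\mathbf W}
\newcommand{\Wb}{\overline{\mathbf W}}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vv}{\mathbf v}
\newcommand{\e}{\boldsymbol\epsilon}
\newcommand{\LL}{\hat{\boldsymbol L}}
\newcommand{\E}{\mathbb E}
\newcommand{\kb}{\bar\kappa}
\newcommand{\dm}{\mathrm{dm}(\mathcal W)}
\newcommand{\ptx}{p_{\mathrm{tx}}}

\title{A Short Convergence Proof for Non-Coherent\\
Over-the-Air Decentralized Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

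\begin{document}
\maketitle

\begin{abstract}
Non-Coherent Over-The-Air Decentralized Gradient Descent (NCOTA-DGD) is a
projected gradient method in which both the consensus signal and the gradients
are noisy. For strongly convex problems, Michelusi bounded its error under
general stepsizes and deduced that the mean squared error after $k$ iterations
is $\mathcal O(1/\sqrt k)$. This paper gives a shorter proof of both results.
The hard part is to control the minimizer of a penalized objective as the
stepsizes change. We show that this minimizer is a Lipschitz function of the
ratio of the two stepsizes, down to ratio zero, by using one inner-product
inequality twice. No Hessians, block matrix inversions or Schur complements
are needed. Every original bound is recovered or improved. In particular, the
condition number in the bias and tracking bounds is replaced by a factor no
larger than its square root, and the resulting bias constant is the best
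possible.
\end{abstract}

\section{Introduction}
In many learning and estimation tasks, each of $N\ge2$ networked devices holds
a private cost $f_i$, and the devices must agree on
\begin{equation}
\w^*=\argmin_{\w\in\mathbb R^d}\ \frac1N\sum_{i=1}^Nf_i(\w).
\tag*{\{P\}}
\end{equation}
Decentralized Gradient Descent (DGD) \cite{NO,YLY} needs no server for this:
each device moves its estimate toward those of its neighbors and against its
own gradient. Over a wireless channel, the first of these directions is
observed with noise. In the NCOTA-DGD algorithm of Michelusi \cite{M}, node $i$
obtains an unbiased estimate $\tilde{\mathbf d}_{ik}$ of it from received
energies, computes a stochastic gradient $\mathbf g_{ik}$, and sets
\begin{equation}
\w_{i,k+1}=\Pi[\w_{ik}+\gamma_k\tilde{\mathbf d}_{ik}-\eta_k\mathbf g_{ik}].
\label{update}
\end{equation}
Here $\gamma_k,\eta_k>0$ are the consensus and learning stepsizes, and $\Pi$ is
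the projection onto a compact convex set $\mathcal W$.

The main theorem of that paper \cite[Theorem~3]{M} views \eqref{update} as a
noisy projected gradient step on a penalized objective. The penalty acts on
disagreement among the nodes and has weight $1/r$, where $r=\eta_k/\gamma_k$.
It is a textbook fact that a small gradient step on such an objective is a
contraction. The work lies in two questions about its minimizer $\X_r$:
\begin{enumerate}
\item \underline{Bias}: how far is $\X_r$ from the point $\X_0$ at which every
node holds $\w^*$?
\item \underline{Drift}: how far does $\X_r$ move when $r$ changes from one
iteration to the next?
\end{enumerate}
In \cite{M}, each question is turned into a linear system by means of a mean
Hessian matrix. The solution of the system is bounded by diagonalizing the
Laplacian, inverting a $2\times2$ block matrix, and comparing two Schur
complements \cite[Lemma~6]{M}. The drift needs a further lemma, which in turn
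uses the bias bound \cite[Lemma~7]{M}.

\subsection{Novelty and Contributions}
We answer both questions with one estimate (Lemma~\ref{path}): for an explicit
constant $B$,
\begin{equation}
\|\X_r-\X_s\|\le\sqrt N\,B\,|r-s|,\qquad\forall r,s\ge0.
\label{lip}
\end{equation}
The bias is the case $s=0$. The usual way to compare two penalized minimizers
is to subtract their optimality conditions and apply $\mu$-strong convexity.
This gives a bound proportional to $|r-s|/(\mu r)$, which is too weak as
$r\to0$. We instead write the gradient at $\X_r$ as the Laplacian applied to a
Lagrange multiplier estimate. The term quadratic in the change of multiplier
then has a favorable sign and can be dropped. The inequality that remains
bounds the multiplier when $r=0$, and gives \eqref{lip} for general $r$. This
has two benefits.
\begin{enumerate}
\item \underline{A simpler proof}: the mean Hessians, both linear systems and
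both auxiliary lemmas of \cite{M} are replaced by a few lines of inner
products. We keep the three-term error decomposition of \cite{M}, which is part
of the statement to be proved, and its two elementary recursions. Apart from
standard facts on norms and projections, we quote only the textbook inequality
\eqref{coco}.
\item \underline{A stronger theorem}: for $\mu$-strongly convex, $L$-smooth
costs, the factor $L/\mu$ in the bias and tracking bounds becomes
$(L+\mu)/(2\sqrt{\mu L})\le\sqrt{L/\mu}$. A second factor in the tracking bound
disappears, and the stepsize ratio need not be monotone. Example~\ref{sharp}
shows that the new bias constant is sharp.
\end{enumerate}

\subsection{Related work}
The penalty interpretation of DGD was used by Yuan, Ling and Yin \cite{YLY}.
Reisizadeh, Mokhtari, Hassani and Pedarsani \cite{RMHP} applied it to quantized
communication, with two constant stepsizes tuned to the time horizon. Before
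\cite{M}, Reisizadeh, Touri and Mohajer \cite{RTM} obtained the rate
$\mathcal O(1/\sqrt k)$, with the same stepsize exponents, for unprojected
iterates over time-varying graphs. They bound the network average and the
deviation from it separately, using eight auxiliary lemmas. Their graphs are
more general than ours, but their theorem does not contain the bounds of
\cite{M}.

The closest effort to simplify this type of analysis is that of Larsson and
Michelusi \cite{LM}. They separate the contraction toward a fixed point from
the distance between that point and the optimum, and they treat noise and
time-varying stepsizes. Both steps rest on the mean Hessian, whose existence
they prove for once-differentiable costs. Versini, Mangold and Dieuleveut
\cite{VMD} use the bias bound of \cite{LM}, which is proportional to $L/\mu$,
to expand the bias to first order under additional smoothness. In contrast to
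these works, we never represent a gradient difference by a matrix.

The ingredients of our argument are classical. The multiplier estimate is that
of the quadratic penalty method \cite[Ch.~17]{NW}, and its analogue for DGD
appears in the fixed-point identities of \cite{VMD}. Monotonicity is the
standard tool for comparing points on a regularization or penalty path
\cite{KNS,NT,QSP}. Property {\bf P2} in Appendix~A is a form of the Kantorovich
inequality, and the telescoping in Appendix~B is a common device (see
\cite[Lemmas~5 and~7]{RTM}). Our contribution is the short derivation of the
uniform estimate \eqref{lip}, with its sharp constant, and its use in place of
the matrix analysis.

\subsection{Notation and Organization of the paper}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm, $\|\va\|_\E=(\E\|\va\|^2)^{1/2}$ for a random vector $\va$,
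$[\va]_m$ for its $m$th entry, and $\otimes$ for the Kronecker product. Empty
sums equal $0$ and empty products equal $1$.

Sec.~\ref{model} recalls the algorithm, Sec.~\ref{analysis} states the results
and compares them with \cite{M}, and Sec.~\ref{concl} concludes. Appendix~A
contains the whole proof of the main theorem. Appendix~B derives the rate.

\section{System Model and NCOTA-DGD}
\label{model}
We recall how $\tilde{\mathbf d}_i$ is formed in \cite{M}, omitting the index
$k$. This section only explains where Assumption~\ref{noise} below comes from;
the proofs do not depend on it.

The nodes share codewords $\mathbf z_1,\dots,\mathbf z_M$ whose convex hull
contains $\mathcal W$. Node $j$ writes $\w_j=\sum_m[\mathbf p_j]_m\mathbf z_m$
with a probability vector $\mathbf p_j$. The $Q$ resource units of a frame are
partitioned into nonempty sets $\mathcal R_1,\dots,\mathcal R_M$, and a common,
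uniformly random cyclic shift $m\mapsto m'$ assigns $\mathcal R_{m'}$ to
codeword $m$. Node $j$ transmits ($\chi_j=1$) with probability $\ptx\in(0,1)$
and listens ($\chi_j=0$) otherwise. On unit $q\in\mathcal R_{m'}$, its symbol
$x_{jq}$ has uniform phase and energy $EQ[\mathbf p_j]_m/|\mathcal R_{m'}|$,
where $E>0$ is fixed. Node $i$ observes
$y_{iq}=\sum_{j\ne i}\chi_jh_{ijq}x_{jq}+n_{iq}$, with channels $h_{ijq}$ and
noise $n_{iq}\sim\mathcal{CN}(0,N_0)$, and forms
\[
\tilde{\mathbf d}_i=\frac{1-\chi_i}{\ptx(1-\ptx)EQ}
\sum_{m=1}^M\sum_{q\in\mathcal R_{m'}}(|y_{iq}|^2-N_0)(\mathbf z_m-\w_i).
\]
The shift, the decisions, the phases, the noise and the array of channels are
mutually independent and i.i.d.\ over frames. The phases cancel the cross terms
of $|y_{iq}|^2$ in expectation. Hence, given the current states,
\begin{equation}
\E[\tilde{\mathbf d}_i]=\sum_{j\ne i}\Lambda_{ij}(\w_j-\w_i),\qquad
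\Lambda_{ij}\triangleq\frac1M\sum_{m=1}^M\frac1{|\mathcal R_m|}
\sum_{q\in\mathcal R_m}\E|h_{ijq}|^2.
\label{mean}
\end{equation}
The symbols and states are bounded, so the variance of $\tilde{\mathbf d}_i$ is
uniformly bounded when the channels have finite fourth moments. The average
gains are assumed reciprocal, $\Lambda_{ij}=\Lambda_{ji}$. They define the
Laplacian $\boldsymbol L$, with off-diagonal entries $-\Lambda_{ij}$ and zero
row sums. It is symmetric, with eigenvalues $0=\rho_1\le\dots\le\rho_N$.

\section{Convergence Analysis}
\label{analysis}
\subsection{Equivalent representation of NCOTA-DGD}
Stack the states, the stochastic gradients and the signals
$\tilde{\mathbf d}_{ik}$ into vectors $\W_k$, $\mathbf G_k$ and
$\tilde{\mathbf D}_k$ of $\mathbb R^{Nd}$, with $\W_0\in\mathcal W^N$. Let
$\W^*=\mathbf 1_N\otimes\w^*$, $\LL=\boldsymbol L\otimes\mathbf I_d$ and
$f(\W)=\sum_if_i(\w_i)$. In view of \eqref{mean}, the consensus and gradient
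errors are
\[
\e_k^{(1)}=\tilde{\mathbf D}_k+\LL\W_k,\qquad
\e_k^{(2)}=\mathbf G_k-\nabla f(\W_k).
\]
Define the stepsize ratio, the penalized objective and its gradient step by
\[
r_k\triangleq\frac{\eta_k}{\gamma_k},\qquad
G_k(\W)\triangleq f(\W)+\frac{\langle\W,\LL\W\rangle}{2r_k},\qquad
T_k(\W)\triangleq\W-\eta_k\nabla G_k(\W).
\]
With $\Pi^N$ the projection onto $\mathcal W^N$, the update \eqref{update}
becomes
\begin{equation}
\W_{k+1}=\Pi^N\big[T_k(\W_k)+\gamma_k\e_k^{(1)}-\eta_k\e_k^{(2)}\big].
\label{stack}
\end{equation}
We denote by $\mathcal F_k$ the history at the start of iteration $k$, which
includes $\W_k$. The stepsizes are deterministic.

\subsection{Assumptions and Definitions}
The assumptions are those of \cite{M}. Two of their clauses are stated there
within the proof \cite[Appendix~B]{M}: that the costs have the stated
properties on all of $\mathbb R^d$, and that the two errors are independent.

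\begin{assumption}
Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an
$L$-Lipschitz gradient (is $L$-smooth), where $0<\mu\le L$. The same then holds
for $f$.
\end{assumption}
\begin{assumption}
\label{interior}
The point $\w^*$ is interior to $\mathcal W$, at distance $\zeta>0$ from its
boundary. Thus $\mathcal W$ contains the closed ball of radius $\zeta$ around
$\w^*$.
\end{assumption}
\begin{assumption}
\label{connected}
The network is connected, that is, $\rho_2>0$.
\end{assumption}
\begin{assumption}
\label{noise}
Given $\mathcal F_k$, the errors $\e_k^{(1)}$ and $\e_k^{(2)}$ are independent,
have zero mean, and satisfy
$\E[\|\e_k^{(n)}\|^2|\mathcal F_k]\le N\Sigma^{(n)}$ for $n=1,2$.
\end{assumption}

\begin{defi}[constants]
Let $\dm$ be the diameter of $\mathcal W$ and
$\nabla^*\triangleq\max_i\|\nabla f_i(\w^*)\|$. Set
\[
\theta\triangleq\frac{L+\mu}{2\sqrt{\mu L}},\qquad
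B\triangleq\frac{\theta\nabla^*}{\rho_2},\qquad
\sigma_k^2\triangleq\gamma_k^2\Sigma^{(1)}+\eta_k^2\Sigma^{(2)},\qquad
P_{tk}\triangleq\prod_{j=t+1}^{k-1}(1-\mu\eta_j).
\]
\end{defi}
\begin{defi}[penalty path]
For $r>0$, $\X_r$ is the unique minimizer of
$f(\W)+\langle\W,\LL\W\rangle/(2r)$ over $\mathbb R^{Nd}$. We set
$\X_0\triangleq\W^*$.
\end{defi}

\subsection{Main convergence result}
Fix an iteration $\kb\ge0$. Following \cite{M}, define for $k\ge\kb$ the
noise-free iterates and the constrained minimizers
\[
\Wb_{\kb}=\W_{\kb},\qquad\Wb_{k+1}=\Pi^N[T_k(\Wb_k)],\qquad
\W_k^*=\argmin_{\W\in\mathcal W^N}G_k(\W).
\]
The triangle inequality for $\|\cdot\|_\E$ splits the error into a noise term,
a tracking term and a bias term:
\begin{equation}
\|\W_k-\W^*\|_\E\le
\|\W_k-\Wb_k\|_\E+\|\Wb_k-\W_k^*\|_\E+\|\W_k^*-\W^*\|.
\label{split}
\end{equation}

\begin{theorem}
\label{main}
Let Assumptions 1--4 hold, and suppose that for all $k\ge\kb$,
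\[
\text{\bf C1: }\ \eta_k(\mu+L)+\gamma_k\rho_N\le2,\qquad\quad
\text{\bf C2: }\ \sqrt N\,B\,r_k\le\zeta.
\]
Then, for all $k\ge\kb$,
\begin{align}
\frac1{\sqrt N}\|\W_k-\Wb_k\|_\E
&\le\Big(\sum_{t=\kb}^{k-1}P_{tk}^2\,\sigma_t^2\Big)^{1/2},
\label{bnoise}\\
\frac1{\sqrt N}\|\Wb_k-\W_k^*\|_\E
&\le\dm\,P_{(\kb-1)k}+B\sum_{t=\kb}^{k-1}P_{tk}\,|r_t-r_{t+1}|,
\label{btrack}\\
\frac1{\sqrt N}\|\W_k^*-\W^*\|&\le B\,r_k.
\label{bbias}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~A.
\end{proof}

To compare with \cite[Theorem~3]{M}, let $B'\triangleq L\nabla^*/(\mu\rho_2)$,
and note that $B\le B'$ because $\theta\le\sqrt{L/\mu}\le L/\mu$. That theorem
assumes {\bf C1}, {\bf C2} with $B'$ in place of $B$, and $r_{t+1}\le r_t$ for
$t\ge\kb$. Its conclusions are \eqref{bnoise}, \eqref{bbias} with $B'$ in place
of $B$, and \eqref{btrack} with $B|r_t-r_{t+1}|$ replaced by
\[
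B'\Big(1+\frac{L^2}{\mu\rho_2}r_t\Big)(r_t-r_{t+1}).
\]
Its hypotheses therefore imply ours, and each of our three bounds implies its
counterpart.

\subsection{Constant stepsizes}
Let $\eta_k=\eta$ and $\gamma_k=\gamma$ satisfy {\bf C1}--{\bf C2}, and take
$\kb=0$. The sum in \eqref{btrack} vanishes and
$\sum_tP_{tk}^2\le\sum_tP_{tk}\le1/(\mu\eta)$, so
\[
\frac1{\sqrt N}\|\W_k-\W^*\|_\E\le
\sqrt{\frac{\gamma^2\Sigma^{(1)}+\eta^2\Sigma^{(2)}}{\mu\eta}}
+\dm(1-\mu\eta)^k+B\frac\eta\gamma.
\]
The next example, which the proofs do not use, shows that the last term is
sharp.

\begin{example}[$\theta$ cannot be reduced]
\label{sharp}
Let $N=d=2$ and $\Lambda_{12}=1/2$, so that $\rho_2=1$. Let $\mathcal W$ be the
unit disc and $\mathbf e_2=(0,1)^\top$. Put $\alpha=2\mu L/(\mu+L)$ and
$\beta=\sqrt{\mu L-\alpha^2}$. Label the nodes by $\pm$, and let
\[
f_\pm(\w)=\tfrac12\langle\w,\mathbf A_\pm\w\rangle
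\mp\langle\mathbf e_2,\w\rangle,\qquad
\mathbf A_\pm=\begin{bmatrix}\alpha&\pm\beta\\
\pm\beta&\mu+L-\alpha\end{bmatrix}.
\]
Both matrices have trace $\mu+L$ and determinant $\mu L$, hence eigenvalues
$\mu$ and $L$. Moreover, $\w^*=\mathbf 0$ and $\nabla^*=1$, so $B=\theta$. At
$\w_\pm=z(-\beta/\alpha,\pm1)^\top$, the blocks of $\nabla f(\W)$ are
$\pm(z(\mu+L)/2-1)\mathbf e_2$ and those of $\LL\W$ are $\pm z\mathbf e_2$.
This point is therefore $\X_r$ when $z=r/(1+r(\mu+L)/2)$. Since
$\|\w_\pm\|=z\sqrt{\mu L}/\alpha=\theta z$,
\[
\frac1{\sqrt N}\|\X_r-\W^*\|=\frac{B\,r}{1+r(\mu+L)/2}.
\]
For $\gamma=1$ and small $\eta=r$, conditions {\bf C1}--{\bf C2} hold and
$\W_k^*=\X_r$. Letting $r\to0$ shows that, for every $\mu\le L$, the bound
\eqref{bbias} fails with any constant smaller than $\theta$.\qed
\end{example}

\subsection{Decreasing stepsizes}
For the stepsizes in the next theorem, $\eta_k$, $\gamma_k$ and $r_k$ all tend
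to zero. Hence {\bf C1}--{\bf C2} hold from some finite $\kb$ onward, whatever
the initial values $\eta_0,\gamma_0>0$.

\begin{theorem}
\label{rate}
Let Assumptions 1--4 hold. Let $\tau_k=1+\delta k$,
$\gamma_k=\gamma_0\tau_k^{-3/4}$ and $\eta_k=\eta_0\tau_k^{-1}$, with
$0<\delta\le\frac45\mu\eta_0$. If {\bf C1}--{\bf C2} hold for $k\ge\kb$, then
for all $k\ge\kb$,
\begin{align}
\frac1{\sqrt N}\|\W_k-\Wb_k\|_\E
&\le\sqrt{\frac5\mu}\Big[\frac{\gamma_0}{\sqrt{\eta_0}}\sqrt{\Sigma^{(1)}}
+\sqrt{\eta_0\Sigma^{(2)}}\,\tau_k^{-1/4}\Big]\tau_k^{-1/4},
\label{rnoise}\\
\frac1{\sqrt N}\|\Wb_k-\W_k^*\|_\E
&\le\dm\Big(\frac{\tau_{\kb}}{\tau_k}\Big)^{5/4}
+\frac B4\,\frac{\eta_0}{\gamma_0}\,\tau_k^{-1/4},
\label{rtrack}\\
\frac1{\sqrt N}\|\W_k^*-\W^*\|
&\le B\,\frac{\eta_0}{\gamma_0}\,\tau_k^{-1/4}.
\label{rbias}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~B.
\end{proof}

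This implies \cite[Theorem~4]{M} term by term. There, the right side of
\eqref{rnoise} is multiplied by $e/2>1$, the coefficient $B/4$ in
\eqref{rtrack} is replaced by $\frac e4B'(1+L^2r_k/(\mu\rho_2))$, and $B$ in
\eqref{rbias} is replaced by $B'$. Substituting the three bounds into
\eqref{split} and squaring gives
\[
\E\Big[\frac1N\sum_{i=1}^N\|\w_{ik}-\w^*\|^2\Big]=\mathcal O(1/\sqrt k).
\]

\section{Conclusions}
\label{concl}
The convergence theorem for NCOTA-DGD follows from two facts: a small gradient
step is a contraction, and the penalty path is Lipschitz in the stepsize ratio.
The second fact has a short proof by inner products, which also gives the sharp
dependence of the bias on the condition number. It involves neither the channel
nor the projection, so it can be used for any variant of DGD that takes
gradient steps on the same penalized objective.

\section*{Appendix A: Proof of Theorem \ref{main}}
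We use the following inequality \cite[Theorem~2.1.12]{Nes}. Let
$h:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex and $L_h$-smooth. For any
$\mathbf x,\mathbf y$, the differences $\va=\mathbf x-\mathbf y$ and
$\vb=\nabla h(\mathbf x)-\nabla h(\mathbf y)$ satisfy
\begin{equation}
\mu L_h\|\va\|^2+\|\vb\|^2\le(\mu+L_h)\langle\va,\vb\rangle.
\label{coco}
\end{equation}
It has two standard consequences.

{\bf P1:} \emph{Under {\bf C1}, $T_k$ is Lipschitz with constant
$1-\mu\eta_k\in[0,1)$.} Take $h=G_k$, $L_h=L+\rho_N/r_k$ and $c=(\mu+L_h)/2$.
Then $c\ge\mu$, and {\bf C1} says that $\eta_kc\le1$. Completing the square in
\eqref{coco} gives $\|\vb-c\va\|\le(c-\mu)\|\va\|$, so
\[
\|\va-\eta_k\vb\|\le(1-\eta_kc)\|\va\|+\eta_k\|\vb-c\va\|
\le(1-\mu\eta_k)\|\va\|.
\]

{\bf P2:} \emph{For $h=f$, we have
$\|\va\|\|\vb\|\le\theta\langle\va,\vb\rangle$.} Indeed, with $L_h=L$, the left
side of \eqref{coco} is at least $2\sqrt{\mu L}\,\|\va\|\|\vb\|$.

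We now prove the three bounds for $k\ge\kb$. The last two proofs use
Lemma~\ref{path} in A.IV, which depends only on {\bf P2}.

\subsection*{A.I: Proof of \eqref{bnoise}}
By \eqref{stack} and the nonexpansiveness of $\Pi^N$,
\[
\|\W_{k+1}-\Wb_{k+1}\|\le
\|T_k(\W_k)-T_k(\Wb_k)+\gamma_k\e_k^{(1)}-\eta_k\e_k^{(2)}\|.
\]
Square and take expectations. Since $\W_k$ and $\Wb_k$ are
$\mathcal F_k$-measurable, all cross terms vanish by Assumption~\ref{noise}.
By {\bf P1},
\[
\|\W_{k+1}-\Wb_{k+1}\|_\E^2\le(1-\mu\eta_k)^2\|\W_k-\Wb_k\|_\E^2+N\sigma_k^2.
\]
Iterating from $\W_{\kb}=\Wb_{\kb}$ gives \eqref{bnoise}.

\subsection*{A.II: Proof of \eqref{bbias}}
Lemma~\ref{path} and {\bf C2} give $\|\X_{r_k}-\W^*\|\le\sqrt NBr_k\le\zeta$.
By Assumption~\ref{interior}, every block of $\X_{r_k}$ lies in $\mathcal W$.
The unconstrained minimizer of $G_k$ is thus feasible, so $\W_k^*=\X_{r_k}$ and
\eqref{bbias} holds.

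\subsection*{A.III: Proof of \eqref{btrack}}
By A.II, $\nabla G_k(\W_k^*)=\mathbf 0$, hence $\W_k^*=\Pi^N[T_k(\W_k^*)]$.
Using {\bf P1} and Lemma~\ref{path},
\begin{align*}
\|\Wb_{k+1}-\W_{k+1}^*\|
&\le\|\Pi^N[T_k(\Wb_k)]-\Pi^N[T_k(\W_k^*)]\|+\|\X_{r_k}-\X_{r_{k+1}}\|\\
&\le(1-\mu\eta_k)\|\Wb_k-\W_k^*\|+\sqrt NB\,|r_k-r_{k+1}|.
\end{align*}
Iterating from $\|\Wb_{\kb}-\W_{\kb}^*\|\le\sqrt N\dm$ gives the bound
\eqref{btrack} on every sample path, and hence in $\|\cdot\|_\E$.

\subsection*{A.IV: Auxiliary lemma}
\begin{lemma}
\label{path}
For all $r,s\ge0$, $\ \|\X_r-\X_s\|\le\sqrt N\,B\,|r-s|$.
\end{lemma}
\begin{proof}
By Assumption~\ref{connected}, the range $\mathcal V$ of $\LL$ consists of the
vectors whose $N$ blocks sum to zero, and
$\langle\Y,\LL\Y\rangle\ge\rho_2\|\Y\|^2$ for $\Y\in\mathcal V$. For every
$r\ge0$, we have
\[
\LL\X_r=-r\nabla f(\X_r)\qquad\text{and}\qquad\nabla f(\X_r)\in\mathcal V.
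\]
For $r>0$, both follow from the optimality condition of $\X_r$. For $r=0$, they
say that $\LL\W^*=\mathbf 0$ and $\sum_i\nabla f_i(\w^*)=\mathbf 0$. There is
therefore a multiplier $\Y_r\in\mathcal V$ with
\begin{equation}
\nabla f(\X_r)=-\LL\Y_r,\qquad\LL\X_r=r\LL\Y_r.
\label{mult}
\end{equation}

We may assume $0\le r<s$. Let $\va=\X_r-\X_s$,
$\vb=\nabla f(\X_r)-\nabla f(\X_s)$ and $\vv=\Y_r-\Y_s$. By \eqref{mult},
$\vb=-\LL\vv$ and $\LL\va=\LL(r\vv+(r-s)\Y_s)$. Since $\LL$ is symmetric,
\[
\langle\va,\vb\rangle=-\langle\LL\va,\vv\rangle
=-r\langle\vv,\LL\vv\rangle+(r-s)\langle\Y_s,\vb\rangle.
\]
The first term on the right is nonpositive, so {\bf P2} yields
\begin{equation}
\|\va\|\|\vb\|\le\theta\,(r-s)\langle\Y_s,\vb\rangle.
\label{key}
\end{equation}

First apply \eqref{key} to the pair $(0,s)$, for which
$\vb=\nabla f(\W^*)+\LL\Y_s$. It shows that $\langle\Y_s,\vb\rangle\le0$, hence
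\[
\rho_2\|\Y_s\|^2\le\langle\Y_s,\LL\Y_s\rangle
\le-\langle\Y_s,\nabla f(\W^*)\rangle\le\sqrt N\,\nabla^*\|\Y_s\|.
\]
Thus $\|\Y_s\|\le\sqrt N\nabla^*/\rho_2$.

Now apply \eqref{key} to the pair $(r,s)$. If $\vb=\mathbf 0$, then
$\va=\mathbf 0$ by strong convexity. Otherwise, use the Cauchy--Schwarz
inequality and divide by $\|\vb\|$ to obtain
$\|\va\|\le\theta(s-r)\|\Y_s\|\le\sqrt NB(s-r)$.
\end{proof}

\begin{remark}
The definitions of smoothness and strong convexity alone give
$\|\va\|\|\vb\|\le L\|\va\|^2\le(L/\mu)\langle\va,\vb\rangle$. With this in
place of {\bf P2}, the same proof gives the lemma with the constant $B'$ of
\cite{M}. In the lemma, \eqref{coco} serves only to sharpen the constant.
\end{remark}

\section*{Appendix B: Proof of Theorem \ref{rate}}
For $p\ge0$, Bernoulli's inequality and $\delta\le\frac45\mu\eta_0$ give
\begin{equation}
\Big(\frac{\tau_t}{\tau_{t+1}}\Big)^p=\Big(1+\frac\delta{\tau_t}\Big)^{-p}
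\ge1-\frac{p\delta}{\tau_t}\ge1-\frac{4p}5\mu\eta_t.
\label{bern}
\end{equation}
Rearranging,
$(1-\frac{4p}5)\mu\eta_t\tau_t^{-p}\le\tau_{t+1}^{-p}-(1-\mu\eta_t)\tau_t^{-p}$.
Multiply by $P_{tk}\in[0,1]$ and sum over $t=\kb,\dots,k-1$. The right side
telescopes, because $P_{tk}(1-\mu\eta_t)=P_{(t-1)k}$, and its sum is at most
$\tau_k^{-p}$. Therefore
\begin{equation}
\sum_{t=\kb}^{k-1}P_{tk}\,\mu\eta_t\,\tau_t^{-p}\le\frac5{5-4p}\,\tau_k^{-p},
\qquad0\le p<\frac54.
\label{tele}
\end{equation}

For \eqref{rnoise}, write
\[
\sigma_t^2=\eta_t\Big(\frac{\gamma_0^2}{\eta_0}\Sigma^{(1)}\tau_t^{-1/2}
+\eta_0\Sigma^{(2)}\tau_t^{-1}\Big)
\]
in \eqref{bnoise}, and use $P_{tk}^2\le P_{tk}$. Apply \eqref{tele} with
$p=1/2$ and $p=1$, where its constant is at most $5$, and then
$\sqrt{x+y}\le\sqrt x+\sqrt y$.

For \eqref{rtrack}, the case $p=5/4$ of \eqref{bern} gives
$P_{(\kb-1)k}\le(\tau_{\kb}/\tau_k)^{5/4}$. Since
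$r_t=(\eta_0/\gamma_0)\tau_t^{-1/4}$, the case $p=1/4$ gives
$0\le r_t-r_{t+1}\le\mu\eta_tr_t/5$. By \eqref{tele} with $p=1/4$, the sum in
\eqref{btrack} is at most $r_k/4$.

Finally, \eqref{rbias} is \eqref{bbias} for these stepsizes.\hfill$\square$

\end{document}
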